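# A Local Blended Dynamics Theorem for Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blended dynamics theorems predict the behavior of heterogeneous agents once the coupling brings the whole network near consensus, so their thresholds depend on the spectral gap. We prove a local version. Consider globally Lipschitz, possibly unstable agents on a fixed directed graph with stochastic weights and self-weights bounded below. Suppose that the $m$-step average of the node dynamics around each agent is a contraction in a common Euclidean norm. Then $O(m^2)$ coupling steps per node update stabilize the network, whatever its size and spectral gap, and the tracking error is within a constant factor of an open-loop averaging error. The order $m^2$ is sharp, and averaging the coupling iterates lowers it to $O(m)$. One-step and continuous-time couplings are also covered. We then let the agents deviate from a contractive mean through finitely many bounded, linearly entering parameters, drawn independently across agents. For doubly stochastic weights bounded below on a connected graph, all such populations synchronize to their mean dynamics exactly when the coupling averages independent random signs. With $N$ agents, any number of steps growing faster than $\log^2N$ suffices. On the $d$-dimensional torus the threshold has order $(\log N)^{2/d}$, whereas the spectral gap asks for $N^{2/d}$.

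## 1 Introduction

A distributed algorithm is most useful when it can be tuned without knowing how large the network will become. The *blended dynamics* approach (Kim et al., 2016; Panteley and Loría, 2017; Lee and Shim, 2020) comes close to this ideal. A desired computation is split into node dynamics $f_i$, and strong coupling makes every agent follow their average. Individual agents may be unstable, and no initialization is required.

The discrete-time form of the approach is due to Kim, Lee, Lee, and Shim (2022). Each of $N$ agents applies its node dynamics once and then takes part in $K-1$ rounds of averaging with a weight matrix $W$:
$$x_i[t+1]=\sum_{j=1}^N (W^{K-1})_{ij}\,f_j(t,x_j[t]).\tag{1}$$
For a primitive stochastic $W$ with stationary distribution $\pi$, the blended dynamics is
$$s[t+1]=\sum_{j=1}^N\pi_jf_j(t,s[t])=:f_s(t,s[t]).\tag{2}$$
They prove that, if (2) is contractive and $K$ exceeds some $K^{\min}$, then all agents eventually stay within a prescribed distance of $s[t]$.

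The number $K^{\min}$, however, is a global quantity. It is chosen so that $|\lambda_2(W)|^{K^{\min}}$ is small, which takes at least order $N^2$ rounds on a ring. A growing network therefore loses its guarantee. The recent one-step scheme of Heo, Shim, and Lee (2026) has the same feature. Its parameters are computed in a decentralized way, except for the coupling strength, whose threshold again involves the spectral gap.

In this paper, we show that the coupling only has to mix the *heterogeneity* of the agents, which can happen long before it mixes the network. We introduce the *local blended dynamics*
$$f_i^{[m]}(t,v):=\sum_{j=1}^N(W^m)_{ij}f_j(t,v),\qquad v\in\mathbb R^n,\tag{3}$$
which involves only agents within $m$ hops of agent $i$. For Lipschitz node dynamics and self-weights bounded below, we obtain the following.

- If the maps (3) are contractions in a common Euclidean norm, then $K$ of order $m^2$ suffices on every network, and the tracking error is determined up to a constant factor (Theorem 1). This gives a necessary and sufficient condition for one $K^{\min}$ to serve a whole class of networks with finitely many agent types (Corollary 1).
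- One might expect $K$ of order $m$ to be enough. This is false: (1) can be unstable with $K$ of order $m^2$ (Theorem 2). Order $m$ does suffice when the agents average their coupling iterates.
- The principle also holds for one-step and continuous-time couplings (Theorem 3).
- For independently drawn agents with a contractive mean, under Assumptions 4 and 5 below, the nonlinear problem is equivalent to averaging random signs with the same $W$ and the same $K$ (Theorem 4). On a ring, this replaces $N^2$ by the sharp order $\log^2N$.

Several earlier works have related aims. Kim et al. (2016) and Min, Pates, and Mallada (2021) study large random populations, with coupling that is strong relative to the spectral gap. Ardelean, Casadei, and Frasca (2026) give a scalable design for linear leader-following networks, in which each agent is made input-to-state stable and a small-gain argument is applied. Motee and Sun (2019) give local stability certificates for linear systems on sparse proximity graphs. Closest in spirit, Vogels, Hendrikx, and Jaggi (2022) explain decentralized convex learning through an effective number of neighbors instead of the spectral gap. Here the agents are nonlinear and may be unstable, the estimates hold for every agent, and Theorem 1 needs no symmetry or growth condition on the graph.

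### 1.1 Notation and useful facts

The Euclidean norm is $|\cdot|$. For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, let $\|x\|=\max_i|x_i|$, and let $\langle x\rangle^2$ be the vector with entries $|x_i|^2$. For $s\in\mathbb R^n$, the vector $x-s$ has entries $x_i-s$. Matrices act by $(Ax)_i=\sum_jA_{ij}x_j$, and vector inequalities are entrywise. We write $\operatorname{Lip}f$ for the supremum over $t$ of the Lipschitz constant of $f(t,\cdot)$.

"Stochastic" means row-stochastic. For stochastic $A$ and $B$, put
$$\operatorname{tv}(A,B)=\tfrac12\max_i\sum_j|A_{ij}-B_{ij}|.$$
Then $\|Ax\|\le\|x\|$ and $\|(A-B)x\|\le2\operatorname{tv}(A,B)\|x\|$. If $v$ has entries in $[0,b]$, then $\|(A-B)v\|\le b\operatorname{tv}(A,B)$.

The first two lemmas are classical in nature (cf. Foguel and Weiss, 1973; Nash, 1958). Appendix A proves them with the stated constants.

**Lemma 1.** *If $W$ is stochastic and $w_{ii}\ge\omega>0$ for all $i$, then $\operatorname{tv}(W^{k+m},W^k)\le m/\sqrt{\omega k}$ for $k,m\ge1$.*

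**Lemma 2.** *If, in addition, $W$ is doubly stochastic and the pairs $\{i,j\}$ with $w_{ij}\ge\omega$ form a connected graph, then*
$$\sum_j(W^k)_{ij}^2\le\frac1N+\frac2{\omega\sqrt k}\qquad\text{for all }i\text{ and }k\ge1.$$

Throughout, $\chi$ is a vector of $N$ independent uniform signs.

**Lemma 3.** *Let $\psi$ be a centered random vector in $[-1,1]^N$ such that $\mathbb P(|v^\top\psi|\ge a|v|)\le2e^{-a^2/2}$ for all $v\ne0$ and $a>0$. Then $\mathbb E\|P\psi\|\le C_0\,\mathbb E\|P\chi\|$ for every matrix $P$, where $C_0$ is universal.*

*Proof.* Let $T$ consist of the rows of $P$ and their negatives, and put $b=\mathbb E\max_{v\in T}v^\top\chi$. The theorem of Bednorz and Latała (2014) gives sets $T_1,T_2$, which may be taken finite, with
$$T\subset T_1+T_2,\qquad \max_{v\in T_1}\sum_j|v_j|\le Cb,\qquad \mathbb E\max_{v\in T_2}v^\top g\le Cb,$$
where $g$ is standard Gaussian and $C$ is universal. Since $\|\psi\|\le1$, we have $\max_{T_1}v^\top\psi\le Cb$. By the comparison theorem of Talagrand (1987), a centered vector with the assumed tail bound satisfies $\mathbb E\max_{T_2}v^\top\psi\le C'\,\mathbb E\max_{T_2}v^\top g$ with $C'$ universal. Adding the two estimates proves the claim. ∎

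## 2 Local Blended Dynamics Theorem

Let $F(t,x)$ have entries $f_i(t,x_i)$, and define $F^{[m]}$ from (3) in the same way. We consider
$$x[t+1]=PF(t,x[t])\tag{4}$$
with two choices of $P$. The *multi-step coupling* (1) is $P=W^{K-1}$. The *averaged coupling* is
$$P=A_\ell^2,\qquad A_\ell:=\frac1\ell\sum_{k=\ell+1}^{2\ell}W^k.\tag{5}$$
To apply $A_\ell$, each agent runs $2\ell$ ordinary coupling steps and keeps the mean of its last $\ell$ iterates. Thus (5) uses $4\ell$ rounds and one additional register.

**Assumption 1.** $W$ is stochastic, and $w_{ii}\ge\omega$ for all $i$, where $\omega\in(0,1)$.

**Assumption 2.** There are $L\ge1$ and $M\ge0$ such that $\operatorname{Lip}f_i\le L$ and $|f_i(t,0)|\le M$ for all $i$ and $t$.

**Assumption 3.** There are $m\ge1$ and $\gamma<1$ such that $\operatorname{Lip}f_i^{[m]}\le\gamma$ for all $i$.

**Remark 1.** Kim et al. (2022) allow any primitive $W$ with positive diagonal and $Wp=p$, $p>0$, and they allow contraction in a norm $|Hv|$. The coordinates $Hx_i/p_i$ reduce their setting to ours. The weights become $w_{ij}p_j/p_i$, which are stochastic with the same diagonal, and $L$ grows by at most the condition number of $H$. Errors are then measured relative to $p_i$. Since $W^m\to\mathbf 1\pi^\top$, contractivity of (2) implies Assumption 3 for some $m$.

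We compare (4) with two objects. The first is the *locally blended network*
$$z[t+1]=PF^{[m]}(t,z[t]),\tag{6}$$
in which every agent is contractive. The second is an arbitrary reference sequence $s[t]\in\mathbb R^n$, such as a solution of (2). Its *open-loop residual* is
$$b_i[t]:=\sum_jP_{ij}f_j(t,s[t])-s[t+1],\qquad\beta:=\limsup_{t\to\infty}\|b[t]\|.\tag{7}$$
Computing $\beta$ is a linear averaging problem that does not involve the solution of (4).

**Theorem 1.** *Under Assumptions 1–3, fix $\theta\in(0,1-\gamma)$, and suppose that either*
$$P=W^{K-1},\quad K\ge\frac{54L^4m^2}{\omega\theta^4},\qquad\text{or}\qquad P=A_\ell^2,\quad\ell\ge\frac{5L^2m}{\theta^2}.\tag{8}$$
*Then the following hold for arbitrary initial conditions.*

*(a) The solutions of (4) and (6) satisfy*
$$\limsup_{t\to\infty}\|x[t]-z[t]\|\le\frac{2\theta M}{(1-\gamma)(1-\gamma-\theta)}.$$

*(b) For every reference sequence $s$,*
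$$\frac{\beta}{1+L}\le\limsup_{t\to\infty}\|x[t]-s[t]\|\le\Big(1+\frac L{1-\gamma-\theta}\Big)\beta.\tag{9}$$
*If $b\equiv0$, then $\|x[t]-s[t]\|\le L(\gamma+\theta)^{t-1}\|x[0]-s[0]\|$ for $t\ge1$.*

*Part (b) does not need the bound $M$, and the averaged coupling does not need the bound $\omega$.*

None of the constants involves $N$, $n$, or the spectrum of $W$. Part (a) predicts the network even when distant regions have different local blended dynamics. Part (b) says that feedback through unstable agents changes the averaging error by at most a constant factor. For a fixed primitive $W$ and a solution $s$ of a contractive (2), we have $\beta\to0$ as $K\to\infty$. Hence (9) contains the asymptotic estimate at integer times of Kim et al. (2022).

**Remark 2.** Assumption 3 can be checked locally. When agents join or leave while Assumptions 1 and 2 are preserved, it has to be rechecked only within $m$ hops of the agents whose weights or dynamics changed. If it still holds there, the same $K$ remains valid for the entire network.

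We now explain the mechanism, leaving the details to the Appendix. To replace $f_j$ by $f_i^{[m]}$, one would like the states within $m$ hops of agent $i$ to be nearly equal. This can fail for any fixed $K$. On a deep binary tree, for instance, $W^{K-1}u$ can differ by a fixed fraction of $\|u\|$ between adjacent nodes.

What survives is that the local variance of the states is small *after it has been averaged by further coupling steps*. That average is essentially the difference of one second moment at two nearby numbers of steps, and Lemma 1 makes this difference small. The next lemma expresses this. Its role is that of the one-block estimate in hydrodynamic limits (Guo, Papanicolaou, and Varadhan, 1988), but it is deterministic and holds in the maximum norm.

**Lemma 4.** *Let $Q,R,S$ be stochastic, with $\operatorname{tv}(RQ,R)\le\delta$ and $\operatorname{tv}(QS,S)\le\delta$. Let $g_1,\dots,g_N$ be $L$-Lipschitz, and put $G(x)_i=g_i(x_i)$ and $G^Q(y)_i=\sum_jQ_{ij}g_j(y_i)$. Then every $x=Su$ satisfies*
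$$\big\|RQ\,G(x)-R\,G^Q(Qx)\big\|\le L\sqrt{5\delta}\,\|u\|.$$

We apply the lemma with $Q=W^m$ and a factorization $P=SRQ$. For the multi-step coupling, $\delta$ is of order $m/\sqrt{\omega K}$, which explains the square in (8). The square cannot be removed.

**Theorem 2.** *Let $\omega\in(0,1/2]$, $m\ge24$, and $m\le K-1\le m^2/(1728\,\omega)$. There exist a primitive doubly stochastic $W$ with $w_{ii}=\omega$ and scalar agents $f_i(v)=a_iv$, $a_i\in\{0,\pm4\}$, with the following properties. The blended dynamics is $s[t+1]=0$, and Assumption 3 holds with $\gamma=4e^{-m/8}<1/5$. Nevertheless, the linear system (1) has spectral radius at least $4/3$.*

**Remark 3.** The linear order attained by (5) is optimal among convex combinations $P$ of $I,W,\dots,W^{K-1}$. Take two agents with $f_1(v)=1.5v$, $f_2(v)=0.1v$, and $w_{12}=w_{21}=1/m$, where $m\ge2$. Assumption 3 holds because $0.8+0.7(1-2/m)^m<0.9$. If $K-1<m/3$, the spectral radius of (4) is at least $1.5P_{11}\ge1.5(1-(K-1)/m)>1$.

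Theorem 1 also settles when a threshold can be shared by many networks. Let $\mathcal C$ be a class of primitive weight matrices satisfying Assumption 1 with a common $\omega$. Suppose that each comes with a partition of its nodes into types $\mathcal N^1,\dots,\mathcal N^D$, where $D$ is fixed. Define
$$\eta(k):=\sup_{\mathcal C}\max_i\sum_{\alpha=1}^D\Big|\sum_{j\in\mathcal N^\alpha}\big((W^k)_{ij}-\pi_j\big)\Big|.$$

**Corollary 1.** *The following are equivalent.*

*(i) $\eta(k)\to0$ as $k\to\infty$.*

*(ii) For all $L$, $M$, $\gamma_0<1$ and $\epsilon>0$, there is $K^{\min}$ with the following property. For every network in $\mathcal C$, all node dynamics that depend only on the type and satisfy Assumption 2 and $\operatorname{Lip}f_s\le\gamma_0$, and all $K>K^{\min}$, the solutions of (1) and (2) satisfy $\limsup_t\|x[t]-s[t]\|\le\epsilon$.*

Finally, consider the explicit one-step coupling of Heo et al. (2026), with its local gains absorbed into $f_i$, and the continuous-time coupling:
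$$x[t+1]=Wx[t]+hF(t,x[t]),\tag{10a}$$
$$\dot x=-\kappa\mathcal Lx+F(t,x).\tag{10b}$$
Here $h,\kappa>0$, and $\mathcal L$ is the Laplacian of any directed graph with nonnegative weights. For (10a), impose Assumption 1, take an integer $m\ge1/\omega$, and set
$$Q=W^m,\qquad\lambda=hm,\qquad\tilde b_i=f_i(t,s[t])-(s[t+1]-s[t])/h.$$
For (10b), assume that $f_i$ is continuous and $s$ is continuously differentiable, take $\tau>0$, and set
$$Q=e^{-\tau\mathcal L},\qquad\lambda=\tau/\kappa,\qquad\tilde b_i=f_i(t,s(t))-\dot s(t).$$

**Theorem 3.** *In either setting, suppose that $\operatorname{Lip}f_i\le L$ and that, for some $c>0$ and all $i,t,v,v'$,*
$$(v-v')^\top\sum_jQ_{ij}\big(f_j(t,v)-f_j(t,v')\big)\le-c|v-v'|^2.\tag{11}$$
*If $\lambda\le c^2/(200L^3)$, then every solution and every reference $s$ satisfy*
$$\limsup_{t\to\infty}\|x-s\|\le\frac8c\Big(\limsup_{t\to\infty}\|Q\tilde b\|+\lambda L\limsup_{t\to\infty}\|\tilde b\|\Big).$$

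In continuous time, a gain proportional to the local averaging time $\tau$ therefore suffices, however small the algebraic connectivity is.

## 3 Network Synthesis with Examples

The results suggest a design in three stages. One chooses a contractive target dynamics, splits it among the agents so that small neighborhoods approximately reproduce it, and selects $K$ from the size of those neighborhoods. The first example arranges the agents deliberately. The other two show that chance produces a good arrangement.

### 3.1 Distributed State Estimation with Periodically Placed Sensors

Consider a plant $s[t+1]=\varphi(t,s[t])$ with outputs $y_\alpha=g_\alpha(s)$, $\alpha=1,\dots,D$, where $D\ge2$ and all maps are globally Lipschitz. Suppose that the centralized observer
$$v\mapsto\varphi(t,v)+\sum_{\alpha=1}^D\Gamma_\alpha\big(y_\alpha[t]-g_\alpha(v)\big)$$
has Lipschitz constant at most $\gamma_0<1$. Place the sensors periodically on a ring whose length is a multiple of $D$, and use the weights $(1/4,1/2,1/4)$. An agent of type $\alpha$ runs
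$$f_i(t,v)=\varphi(t,v)+D\,\Gamma_\alpha\big(y_\alpha[t]-g_\alpha(v)\big).$$

Under $W$, the type performs a lazy random walk on a cycle of length $D$. Hence
$$\operatorname{Lip}f_i^{[m]}\le\gamma_0+L\sqrt D\cos^{2m}(\pi/D),$$
and Assumption 3 holds with $m$ independent of $N$. The residual (7) vanishes along the plant trajectory. By Theorem 1(b), one value of $K$ makes all estimates converge exponentially to the plant state on every such ring. The plant may be unstable, and no single agent has to be able to observe it.

### 3.2 Random Populations with Doubly Stochastic Coupling

**Assumption 4.** $W$ is doubly stochastic, $w_{ii}\ge\omega$ for all $i$, and the pairs $\{i,j\}$ with $w_{ij}\ge\omega$ form a connected graph.

The Metropolis–Hastings weights used by Kim et al. (2022) satisfy this on every connected undirected graph. The constant $\omega$ then depends only on the maximum degree and the self-weight parameter.

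**Assumption 5.** The node dynamics are $f_i=\bar f+\sum_{\alpha=1}^D\xi_i^\alpha\varphi_\alpha$, where $\xi_1,\dots,\xi_N$ are independent centered random vectors in $[-1,1]^D$. The maps $\bar f$ and $\varphi_\alpha$ are deterministic, with $\operatorname{Lip}\bar f\le\gamma_0<1$, $\operatorname{Lip}\varphi_\alpha\le L_0$, and $|\bar f(t,0)|,|\varphi_\alpha(t,0)|\le M_0$.

This covers independent draws from any finite list of dynamics that satisfy Assumption 2 and have a contractive mean. Define
$$r_K:=\mathbb E\|W^{K-1}\chi\|,$$
the expected worst error that the coupling makes when it averages random signs.

**Theorem 4.** *Under Assumptions 4 and 5, let $x$ solve (1), and let $s$ solve either the mean dynamics $s[t+1]=\bar f(t,s[t])$ or the blended dynamics (2). The initial states may depend on $\xi$. For every $K\ge2$,*
$$\mathbb E\min\Big\{1,\limsup_{t\to\infty}\|x[t]-s[t]\|\Big\}\le C\,r_K,\tag{12}$$
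*where $C$ depends only on $\omega,\gamma_0,D,L_0,M_0$. For the population $f_i\equiv\chi_i$ and its mean dynamics, the left side equals $r_K$. Moreover,*
$$r_K^2\le2\log(2N)\Big(\frac1N+\frac2{\omega\sqrt{K-1}}\Big).\tag{13}$$

Consider any sequence of networks with a common $\omega$, and any corresponding numbers of steps. By Theorem 4, the error from the mean dynamics tends to zero in probability for every such population *if and only if* $r_K\to0$. By (13), this happens whenever $N\to\infty$ and $K/\log^2N\to\infty$, regardless of bottlenecks in the graphs.

### 3.3 Stable and Unstable Agents with Nearest-Neighbor Coupling

Fix $d\ge1$, and consider the torus $\mathbb Z_J^d$ with $N=J^d$ nodes. The self-weight is $1/2$, and each neighbor has weight $1/(4d)$. The spectral gap has order $N^{-2/d}$.

**Corollary 2.** *Let $N\to\infty$.*

*(a) If $K/(\log N)^{2/d}\to\infty$, then the left side of (12) tends to zero for populations satisfying Assumption 5 with fixed constants.*

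*(b) Let each agent be $f_i(v)=0.1v$ or $f_i(v)=1.5v$, independently with probability $1/2$. There is $c_d>0$ such that, if $K\le c_d(\log N)^{2/d}$, then (1) is unstable with probability tending to one.*

The two types in (b) are those of Remark 1 in Kim et al. (2022), and their mean is $0.8v$. The instability comes from the largest island of unstable agents, a mechanism familiar from random Schrödinger operators (e.g., Merkl and Wüthrich, 2001). Part (a) shows that nonlinear and time-varying agents create no obstruction of larger order.

## 4 Conclusion

We have shown that contraction of the local blended dynamics in a common norm is enough to stabilize and predict a network of Lipschitz agents. The required coupling depends on the scale $m$ at which the heterogeneity averages out. Its worst-case order is $m^2$ for the multi-step coupling and $m$ for the averaged coupling. For independent populations on bounded-degree graphs, polylogarithmically many steps suffice. There is no such gain when contraction rests on a single distinguished agent, as in network size estimation, because the $m$-hop neighborhood of every agent must then contain that agent. Persistently switching graphs and non-contractive blended dynamics are not treated here.

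## A Proofs of Lemmas 1, 2, and 4

**Lemma 1.** We may assume $\omega<1$. Write $W=\omega I+(1-\omega)V$ with $V$ stochastic. Then $W^k=\sum_jp_k(j)V^j$, where $p_k$ is the binomial law with parameters $k$ and $1-\omega$. We have
$$p_{k+1}(j)-p_k(j)=(1-\omega)\big(p_k(j-1)-p_k(j)\big).$$
Since $p_k$ is unimodal, $\operatorname{tv}(W^{k+1},W^k)\le(1-\omega)\max_jp_k(j)$. Fourier inversion and the bound $|\sin(\phi/2)|\ge|\phi|/\pi$ on $[-\pi,\pi]$ give
$$\max_jp_k(j)\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\omega(1-\omega)\sin^2(\phi/2)\big)^{k/2}d\phi\le\sqrt{\frac{\pi}{8k\omega(1-\omega)}}.$$
Thus $\operatorname{tv}(W^{k+1},W^k)\le1/\sqrt{\omega k}$. Summing $m$ consecutive bounds proves the lemma. ∎

**Lemma 2.** Let $\mu$ be the $i$-th row of $W^k$. Put $\zeta_k=\sum_j\mu_j^2-1/N$ and $a=\max_j\mu_j-1/N$, so that $0\le\zeta_k\le a$. Each column of $W$ is a probability vector, and $\zeta_k-\zeta_{k+1}$ is the sum of the variances of $\mu$ under these vectors. Therefore
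$$\zeta_k-\zeta_{k+1}=\sum_j\sum_{l<l'}w_{lj}w_{l'j}(\mu_l-\mu_{l'})^2\ge\omega^2\sum_{(l,j):\,w_{lj}\ge\omega}(\mu_l-\mu_j)^2.$$

If $\zeta_k>0$, take a shortest path in the connected graph from a maximizer of $\mu$ to the set $\{j:\mu_j\le1/N+a/2\}$. All its nodes except the last have mass above $a/2$, so it has at most $2/a$ edges. Along the path, $\mu$ drops by at least $a/2$. By the Cauchy–Schwarz inequality, the last sum is at least $a^3/8$.

Hence $\zeta_{k+1}\le\zeta_k-\omega^2\zeta_k^3/8$. As long as the terms are positive, this implies $\zeta_{k+1}^{-2}\ge\zeta_k^{-2}+\omega^2/4$. Thus $\zeta_k\le2/(\omega\sqrt k)$. ∎

**Lemma 4.** Put $y=Qx$ and $\sigma_i^2=\sum_jQ_{ij}|x_j-y_i|^2$. The Lipschitz bound and the Cauchy–Schwarz inequality give
$$\big|(QG(x))_i-G^Q(y)_i\big|\le L\sigma_i,\qquad\text{where}\quad\sigma^2=Q\langle x\rangle^2-\langle y\rangle^2.\tag{A.1}$$
We have $\|x\|,\|y\|\le\|u\|$ and $\|x-y\|=\|(S-QS)u\|\le2\delta\|u\|$. Consequently,
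$$R\sigma^2=(RQ-R)\langle x\rangle^2+R\big(\langle x\rangle^2-\langle y\rangle^2\big)\le\delta\|u\|^2+4\delta\|u\|^2.$$
Since $(R\sigma)_i\le\sqrt{(R\sigma^2)_i}$, the claim follows from (A.1). ∎

## B Proofs of Theorem 1 and Corollary 1

We first factor $P=SRQ$, where $Q=W^m$ and $R,S$ are stochastic polynomials in $W$, so that Lemma 4 applies with
$$\delta=\theta^2/(5L^2),\qquad\text{that is,}\quad L\sqrt{5\delta}=\theta.$$

For the multi-step coupling, let
$$\ell_0=\lceil25L^4m^2/(\omega\theta^4)\rceil,\qquad S=W^{\ell_0},\qquad R=W^{K-1-\ell_0-m}.\tag{B.1}$$
Condition (8) gives $K-1\ge2\ell_0+m$. By Lemma 1, both distances in Lemma 4 are at most $m/\sqrt{\omega\ell_0}\le\delta$.

For the averaged coupling, let $S=A_\ell$ and $R=\ell^{-1}\sum_{k=\ell+1}^{2\ell}W^{k-m}$. Multiplication by $Q$ shifts a window of $\ell$ powers by $m$ places, so both distances are at most $m/\ell\le\delta$.

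**Part (a).** Define $u[t+1]=RQF(t,x[t])$ and $y[t]=Qx[t]$. For $t\ge1$ we have $x[t]=Su[t]$, so Lemma 4 gives
$$\big\|u[t+1]-RF^{[m]}(t,y[t])\big\|\le\theta\|u[t]\|.\tag{B.2}$$
Hence $\|u[t+1]\|\le(\gamma+\theta)\|u[t]\|+M$, and
$$\limsup_t\|u[t]\|\le U:=\frac{M}{1-\gamma-\theta}.$$

The factors commute, so $QSR=P$. Applying $QS$ in (B.2) and subtracting (6), we obtain
$$\|y[t+1]-z[t+1]\|\le\gamma\|y[t]-z[t]\|+\theta\|u[t]\|.$$
Thus $\limsup_t\|y[t]-z[t]\|\le\theta U/(1-\gamma)$. Together with $\|x[t]-y[t]\|\le2\delta\|u[t]\|\le\theta\|u[t]\|$, this proves (a).

**Part (b).** For later use, we replace Assumption 3 by the weaker condition
$$\max_i\sum_jR_{ij}\operatorname{Lip}f_j^{[m]}\le\gamma.\tag{B.3}$$
Let $e[t]=x[t]-s[t]$ and $G_t(e)_j=f_j(t,s[t]+e_j)-f_j(t,s[t])$. Then
$$e[t+1]=PG_t(e[t])+b[t].$$
In particular, $\|b[t]\|\le\|e[t+1]\|+L\|e[t]\|$, which gives the lower bound in (9).

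For the upper bound, set $v[t+1]=RQG_t(e[t])$, so that $e[t]=Sv[t]+b[t-1]$ for $t\ge1$. Since $G_t^Q(0)=0$, condition (B.3) implies $\|RG_t^Q(QSv)\|\le\gamma\|v\|$. Lemma 4 now yields
$$\|v[t+1]\|\le\|RQG_t(Sv[t])\|+L\|b[t-1]\|\le(\gamma+\theta)\|v[t]\|+L\|b[t-1]\|.$$
Therefore $\limsup_t\|v[t]\|\le L\beta/(1-\gamma-\theta)$, and the upper bound follows. If $b\equiv0$, the same recursion and $\|v[1]\|\le L\|e[0]\|$ give the exponential estimate. ∎

**Corollary 1.** Assume (i). Grouping the agents by type gives $\operatorname{Lip}(f_i^{[m]}-f_s)\le L\eta(m)$. Hence a single $m$ makes Assumption 3 hold throughout $\mathcal C$, with $\gamma=(1+\gamma_0)/2$. Solutions of (2) satisfy $\limsup_t|s[t]|\le M/(1-\gamma_0)$, so
$$\beta\le\eta(K-1)\Big(M+\frac{LM}{1-\gamma_0}\Big).$$
Theorem 1(b) gives (ii).

Conversely, assume (ii). For each $\alpha$, take the constant scalar maps $f_j\equiv1$ on $\mathcal N^\alpha$ and $f_j\equiv0$ elsewhere. For $t\ge1$, the error of agent $i$ equals the $\alpha$-th term in the definition of $\eta(K-1)$. Thus $\eta(K-1)\le D\epsilon$ for all $K>K^{\min}$. ∎

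## C Proof of Theorem 2

Put $k=K-1$ and $\ell=\lfloor m/4\rfloor$, so that $\ell-1\ge m/6$. Let $X_k$ be binomial with parameters $k$ and $1-\omega$, and let $J$ be an integer median of $X_k$. Hoeffding's inequality gives
$$\mathbb P(X_k<\ell)\le\mathbb P(X_m<\ell)\le e^{-m/8}<1/2.\tag{C.1}$$
In particular, $J\ge\ell$.

**The network.** The nodes are the triples $(p,u,v)$ with $0\le p<J$ and $u,v\in\{\pm1\}$. We describe $W$ as a Markov chain that stays in place with probability $\omega$ and otherwise advances. If $p<J-1$, it advances from $(p,u,v)$ to $(p+1,u,v)$. From $(J-1,u,v)$ it advances to $(0,v,v')$, where $v'$ is a fresh uniform sign. We call the latter move a *crossing*. This matrix is primitive and doubly stochastic. Set
$$a_{(p,u,v)}=4uv\,\mathbf 1_{\{p<\ell\}}.$$
These gains sum to zero, so the blended dynamics is $s[t+1]=0$.

**Local contraction.** Condition on the number of advances during $m$ steps. If a crossing occurs, the last sign is uniform and independent of the other coordinates, so the expected final gain is zero. If no crossing occurs, the final gain is zero unless the chain advances fewer than $\ell$ times. By (C.1), $\|W^ma\|\le4e^{-m/8}$.

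**Instability.** Consider states of the form $x_{(p,u,v)}=v\,\phi(p)+u\,\psi(p)$. The node update turns such a state into
$$4\cdot\mathbf 1_{\{p<\ell\}}\big(u\,\phi(p)+v\,\psi(p)\big).$$
Over $k$ steps of the chain, the signs $(u,v)$ are unchanged if there is no crossing. They become $(v,v')$ after one crossing, and both are fresh after two or more. Hence these states form an invariant subspace of $W^k\operatorname{diag}(a)$, on which the system acts by
$$\begin{bmatrix}\phi\\ \psi\end{bmatrix}\mapsto4\begin{bmatrix}T_1&T_0\\T_0&0\end{bmatrix}\begin{bmatrix}\phi\\ \psi\end{bmatrix},\qquad T_j(p,p')=\mathbf 1_{\{p'<\ell\}}\,\mathbb P(X_k=p'-p+jJ).$$

This matrix is nonnegative. Its spectral radius is therefore at least the smallest row sum of the principal submatrix of $4T_1$ with indices below $\ell$, namely
$$4\min_{0\le p<\ell}\mathbb P(-p\le X_k-J\le\ell-1-p).$$
Each of these intervals contains $[0,(\ell-1)/2]$ or $[-(\ell-1)/2,0]$. A median lies within one standard deviation of the mean, so $\mathbb E(X_k-J)^2\le2k\omega$. By the definition of a median and Markov's inequality, each probability is at least
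$$\frac12-\frac{8k\omega}{(\ell-1)^2}\ge\frac12-\frac{288\,k\omega}{m^2}\ge\frac13.$$
The spectral radius is thus at least $4/3$. ∎

## D Proof of Theorem 3

We first treat (10a) on an interval $0\le t\le t_f$ with $cht_f\ge4$. Let
$$\Delta=\max_t\|Q\tilde b[t]\|+\lambda L\max_t\|\tilde b[t]\|,$$
with maxima over this interval. We claim that
$$\|x[t_f]-s[t_f]\|\le\tfrac12\|x[0]-s[0]\|+4\Delta/c.\tag{D.1}$$
Note that (11) implies $c\le L$. Hence $\lambda L\le1/200$ and $hc\le1/m\le\omega$.

**Removing the forcing.** Set $\tilde b[t]=0$ for $t<0$, and let $v[t]=h\sum_{j=0}^{m-1}W^j\tilde b[t-1-j]$. Then $v[0]=0$, $\|v[t]\|\le\lambda\max\|\tilde b\|\le\Delta/c$, and
$$v[t+1]=Wv[t]+h\tilde b[t]-hQ\tilde b[t-m].$$
With $G_t$ as in Appendix B, the variable $e=x-s-v$ therefore obeys
$$e[t+1]=We[t]+h\big(G_t(e[t])+q[t]\big),\qquad\|q[t]\|\le\Delta.$$

Let $E=\max_{t\le t_f}\|e[t]\|$ and $\bar E=E+\Delta/c$, so that $\|G_t(e[t])+q[t]\|\le L\bar E$. Define
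$$y=Qe,\qquad V=\langle y\rangle^2,\qquad\sigma^2=Q\langle e\rangle^2-V.$$
Iterating the equation for $e$ over $m$ steps gives
$$\|e[t]-y[t-m]\|\le\lambda L\bar E,\qquad t\ge m.\tag{D.2}$$

**A one-step inequality.** Write $y[t+1]=Wy[t]+hg$, where $g=Q(G_t(e[t])+q[t])$. By (A.1), (11), and Young's inequality,
$$2y_i^\top g_i\le-2cV_i+2|y_i|(L\sigma_i+\Delta)\le-cV_i+\frac2c(L^2\sigma_i^2+\Delta^2).$$
The self-weight gives $|(Wy)_i|^2\le(WV)_i-\omega|(Wy)_i-y_i|^2$. In addition,
$$2h\big((Wy)_i-y_i\big)^\top g_i\le\omega|(Wy)_i-y_i|^2+h^2|g_i|^2/\omega.$$
Put $Y=W-hcI$, which is nonnegative with row sums $1-hc$. Expanding $|y_i[t+1]|^2$ and using $h^2(1+1/\omega)\le2h\lambda$, we obtain
$$V[t+1]\le YV[t]+\frac{2h}c\big(L^2\sigma^2[t]+\Delta^2\big)+2h\lambda L^2\bar E^2.\tag{D.3}$$

**Summing the variances.** The matrix $Q-Y^m$ is nonnegative with row sums at most $\lambda c$. Together with (D.2), this gives
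$$\sigma^2[t]\le Y^mV[t-m]-V[t]+3\lambda L\bar E^2,\qquad t\ge m.$$
When (D.3) is iterated from $m$ to $T$, the first two terms telescope:
$$\sum_{t=m}^{T-1}Y^{T-1-t}\big(Y^mV[t-m]-V[t]\big)\le\sum_{t=0}^{m-1}Y^{T-1-t}V[t]\le mE^2.$$
The constant terms are multiplied by at most $1/(hc)$. Using $c\le L$, we conclude for $m\le T\le t_f$ that
$$\|y[T]\|^2\le e^{-ch(T-m)}\|e[m]\|^2+\frac{10\lambda L^3}{c^2}\bar E^2+\frac{2\Delta^2}{c^2}.$$

The coefficient of $\bar E^2$ is at most $1/20$. Combine this with (D.2) and the direct bound $\|e[t]\|\le\|e[0]\|+htL\bar E$, used for $t\le2m$. For all $t\le t_f$, we get
$$\|e[t]\|\le\mu_t\|e[0]\|+\frac E4+\frac{2\Delta}c,\qquad\mu_t:=\min\{1,e^{-ch(t-2m)/2}\}.$$
Maximizing over $t$ yields $E\le\frac43\|e[0]\|+\frac83\Delta/c$. Since $\mu_{t_f}\le e^{-2+1/200}<1/6$, it follows that $\|e[t_f]\|\le\frac12\|e[0]\|+\frac83\Delta/c$. Adding $\|v[t_f]\|$ proves (D.1).

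**Continuous time.** Apply (D.1) with $W=e^{-\tau\mathcal L/m}$ and $h=\tau/(\kappa m)$, sampling $f_i$ and $s$ at multiples of $h$. For large $m$, Assumption 1 holds with $\omega=1/2$, while $Q$ and $\lambda$ do not depend on $m$. As $m\to\infty$, this Euler scheme converges to the solution of (10b), and the sampled $\tilde b$ converges to its continuous-time counterpart. Both limits are uniform on bounded intervals. Hence (D.1) holds for (10b) on every interval of length at least $4/c$.

In both settings, (D.1) can be applied from any initial time. We may assume that the bound in the theorem is finite. Letting the final time tend to infinity shows that $\limsup\|x-s\|$ is finite. Letting the initial time tend to infinity then gives the stated bound. ∎

## E Proofs of Theorem 4 and Corollary 2

**Choice of constants.** Put $L=1+DL_0$, $\theta=(1-\gamma_0)/5$, and $P=W^{K-1}$. Choose $m$ and $N_0$ such that
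$$\frac1{N_0}+\frac2{\omega\sqrt m}\le\frac{\theta^2}{L^2}.$$
Let $Q=W^m$, and define $\ell_0,S,R$ by (B.1). By Lemma 1, there is $K_0\ge2\ell_0+m+1$ such that $\operatorname{tv}(P,R)\le\theta/L$ for all $K\ge K_0$. These constants depend only on $\omega,\gamma_0,D,L_0$.

Conditioning on one sign and using Jensen's inequality gives
$$r_K\ge\max_jP_{1j}\ge\max\{1/N,\omega^{K-1}\}.$$
Thus (12) holds with a sufficiently large $C$ if $N<N_0$ or $K<K_0$. From now on, assume $N\ge N_0$ and $K\ge K_0$.

**Verification of (B.3).** Since $m$ is fixed, Assumption 3 may fail at many agents. We show that its averaged form holds with probability $1-O(r_K)$. Define
$$\psi_j^\alpha=|(Q\xi^\alpha)_j|-\mathbb E|(Q\xi^\alpha)_j|\in[-1,1].$$
Independence and Lemma 2 give $\mathbb E|(Q\xi^\alpha)_j|\le(\sum_lQ_{jl}^2)^{1/2}\le\theta/L$. Hence
$$\operatorname{Lip}f_j^{[m]}\le\gamma_0+L_0\sum_\alpha|(Q\xi^\alpha)_j|\le\gamma_0+\theta+L_0\sum_\alpha\psi_j^\alpha.$$
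These Lipschitz constants lie in $[0,L]$, so replacing $R$ by $P$ costs at most $\theta$:
$$\max_i\sum_jR_{ij}\operatorname{Lip}f_j^{[m]}\le\gamma_0+2\theta+L_0\sum_\alpha\|P\psi^\alpha\|.\tag{E.1}$$

For $v\in\mathbb R^N$, changing the single variable $\xi_l^\alpha$ changes $v^\top\psi^\alpha$ by at most $c_l=2\sum_j|v_j|Q_{jl}$. Since $Q$ is doubly stochastic, $\sum_lc_l^2\le4|v|^2$. The inequality of McDiarmid (1989) bounds the probability of a deviation of size $a$ from the mean by $2\exp(-2a^2/\sum_lc_l^2)$. Thus $\psi^\alpha$ satisfies the hypothesis of Lemma 3. So does $\xi^\alpha$, with $c_l=2|v_l|$. Therefore
$$\mathbb E\|P\psi^\alpha\|\le C_0r_K,\qquad\mathbb E\|P\xi^\alpha\|\le C_0r_K.\tag{E.2}$$

Let $\Omega$ be the event that the last term of (E.1) is at most $\theta$. By Markov's inequality, $\mathbb P(\Omega^c)\le DL_0C_0r_K/\theta$. On $\Omega$, condition (B.3) holds with $\gamma=\gamma_0+3\theta$, for which $1-\gamma-\theta=\theta$.

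**The error.** Let $s$ solve the mean dynamics. Then $\limsup_t|s[t]|\le M_0/(1-\gamma_0)$ and $b_i[t]=\sum_\alpha(P\xi^\alpha)_i\varphi_\alpha(t,s[t])$. Consequently,
$$\beta\le\Big(M_0+\frac{L_0M_0}{1-\gamma_0}\Big)\sum_\alpha\|P\xi^\alpha\|.$$
On $\Omega$, the proof of Theorem 1(b) bounds the asymptotic error by $(1+L/\theta)\beta$, for all initial states at once. The left side of (12) is thus at most $\mathbb P(\Omega^c)+(1+L/\theta)\mathbb E\beta$. By (E.2), this proves (12) for the mean dynamics.

For the blended dynamics, note that $\pi$ is uniform and $P,Q,R$ are doubly stochastic. Averaging the row sums in (B.3) over $i$ gives $\operatorname{Lip}f_s\le\gamma$ on $\Omega$. Moreover, $f_s(t,s[t])-s[t+1]$ is the average of the $b_i[t]$. On $\Omega$, every solution of (2) is therefore asymptotically within $\beta/(1-\gamma)$ of $s$, which only changes $C$.

If $f_i\equiv\chi_i$, then $x[t]=P\chi$ and $s[t]=0$ for $t\ge1$, so the left side of (12) equals $r_K$. Finally, the subgaussian maximal inequality gives
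$$r_K^2\le2\log(2N)\max_i\sum_jP_{ij}^2,\tag{E.3}$$
and Lemma 2 yields (13). ∎

**Corollary 2.** The eigenvalues of $W$ are $1-d^{-1}\sum_{l=1}^d\sin^2(\pi k_l/J)$, with integers $-J/2<k_l\le J/2$. They are nonnegative and at most $\exp(-4\sum_lk_l^2/(dJ^2))$. By symmetry and translation invariance,
$$\sum_jP_{ij}^2=\frac1N\operatorname{tr}W^{2(K-1)}\le\Big(\frac1J+\sqrt{\frac{\pi d}{8(K-1)}}\Big)^d.$$
Part (a) follows from (E.3) and (12).

For (b), let $\ell=\lfloor(\frac12\log_2N)^{1/d}\rfloor$. For large $N$, we have $\ell<J$, and the torus contains at least $N/(2\ell)^d$ disjoint cubes of side $\ell$. Each consists entirely of unstable agents with probability at least $N^{-1/2}$, independently of the others. Hence such a cube exists with probability tending to one.

The principal submatrix $W_0$ of $W$ on this cube has spectral radius $1-\sin^2(\pi/(2\ell+2))\ge1-2.5/\ell^2$. The system matrix of (1) is nonnegative, and its principal submatrix on the cube dominates $1.5\,W_0^{K-1}$. Its spectral radius is therefore at least $1.5(1-2.5K/\ell^2)$, which exceeds one whenever $K\le\ell^2/8$. ∎
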